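# Estimation of a maximum of quantiles in a simulation model with unknown shatter exponents: minimax rates up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The largest $\alpha$-quantile of $m(p,X)$ over a set of parameters $p$ is estimated from $n$ evaluations of an unknown function $m$. The random input $X$ can be sampled, and one input may be used at several parameters. For $K\le n$ parameters a confidence interval is constructed which needs no tuning and is valid for every measurable $m$. Suppose that the events $\{m(p,x)\le t\}$ have polynomial shatter functions, with exponent $u$ in the input and exponent $v$ in the parameter. Then the error, measured in the level of the quantile, is up to logarithmic factors at most
$$n^{-1/2}+\frac Kn+\min\left\{\Big(\frac{K^{1-1/v}}{n}\Big)^{1/2},\ \Big(\frac Kn\Big)^{(u+1)/(2u)}\right\},$$
although neither the exponents nor the underlying class of sets are known. For all finite $u,v\ge1$ this order is minimax up to logarithmic factors, provided the constant in the shatter bounds is large enough. The minimax exponent for the parameter set $[0,1]^l$ is determined as well, under a lower bound on the density of the outcome and a Hölder condition at the maximizer. If, under this density bound, the quantiles are Hölder continuous of order $r\le1$ and the level sets in $p$ are semialgebraic of bounded complexity, the known rate $n^{-r/(2r+l)}$ improves to the optimal rate $n^{-r/(r+l)}$, again up to logarithmic factors.

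*AMS classification:* Primary 62G05; secondary 62C20, 62G15, 65C05.

*Key words and phrases:* Common random numbers, maximal quantile, minimax rate of convergence, multilevel Monte Carlo, shatter function.

## 1 Introduction

Let $m:\mathcal P\times\mathbb R^d\to\mathbb R$ be a measurable function which is accessible only through a costly simulation. Its first argument is a parameter known to lie in $\mathcal P$, and its second is a random input $X$ with known distribution. For $\beta\in(0,1)$ write
$$G_p(t)=\mathbf P\{m(p,X)\le t\},\qquad q_{p,\beta}=\min\{t:G_p(t)\ge\beta\},\qquad M_\beta=\sup_{p\in\mathcal P}q_{p,\beta}.$$
Given $\alpha\in(0,1)$, we want to estimate $M_\alpha$. An estimate may evaluate $m$ at $n$ points, chosen sequentially and with randomization.

Enss et al. (2014) posed this problem in order to bound the stress in a truss with random loads and manufacturing tolerances. Suppose that $\mathcal P=[0,1]^l$, that the density of the outcome is bounded away from zero near the quantile, and that $q_{p,\alpha}$ is Hölder continuous of order $r\le1$ in $p$. Their local averaging estimate then converges at the rate $(\log^2n/n)^{r/(2r+l)}$. It draws a new input for every evaluation, and its bandwidth depends on $r$.

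A simulation, unlike an experiment, can be rerun with the same input and another parameter. We ask what this is worth when $m$ need not be continuous and its form is unknown. Our assumption is the one which is customary in Vapnik–Chervonenkis theory. Set $A_t(p,x)=I_{\{m(p,x)\le t\}}$, let $B\ge1$ and $u,v\in[1,\infty]$, and consider the following conditions, for all $t\in\mathbb R$ and $k\in\mathbb N$.

**(I$_u$)** For any $p_1,\dots,p_k\in\mathcal P$, the vector $(A_t(p_1,x),\dots,A_t(p_k,x))$ takes at most $Bk^u$ values as $x$ varies.

**(P$_v$)** For any $x_1,\dots,x_k\in\mathbb R^d$, the vector $(A_t(p,x_1),\dots,A_t(p,x_k))$ takes at most $Bk^v$ values as $p$ varies.

An infinite exponent means that the condition is not imposed. Semialgebraic models satisfy both conditions with $u=d$ and $v=l$.

We show that for $K$ parameters and finite exponents the number of evaluations needed for an error $\epsilon$ in the level of the quantile is, up to logarithmic factors,
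$$\frac1{\epsilon^2}+\frac K\epsilon+K\cdot\min\left\{\frac{K^{-1/v}}{\epsilon^2},\ \epsilon^{-2u/(u+1)}\right\}.\tag{1}$$
The lower bound holds when $B$ exceeds a constant depending on $u$ and $v$. The upper bound is attained by one procedure which knows nothing about $m$, $u$, $v$ or $B$, and whose confidence statement stays true if both conditions fail. For $\mathcal P=[0,1]^l$, under the above density bound and a Hölder condition at the maximizer, we obtain the minimax exponent for all finite $u,v$ and an estimate which also adapts to $r$.

The estimate predicts the unobserved values $A_t(p,x)$ in two ways, from a similar parameter and from a similar input. A telescoping sum removes the bias of these predictions. They are accurate only on average over the parameters, but their accuracy can be read off from the data. We therefore finish the better half of the parameters and start again with the others.

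With independent observations, $K$ alternatives cost order $K/\epsilon^2$ evaluations, see Mannor and Tsitsiklis (2004) and Even-Dar, Mannor and Mansour (2006). Quantile versions for finitely and infinitely many alternatives are treated by Howard and Ramdas (2022) and Torossian, Garivier and Picheny (2019). The work closest to ours is that of Saad, Blanchard and Verzelen (2023), who identify the largest mean from several queries to the same random vector and adapt to its unknown covariance. Their bounds are expressed through variances of differences of the alternatives and do not give (1). Erez et al. (2026) obtain a related reduction of the leading term under a sparsity assumption on the rewards. Smoothness of $m$, which we do not assume, is exploited for parametric integrals by Heinrich and Sindambiwe (1999), and for a single quantile or failure probability by Enss et al. (2016), Bernard et al. (2021) and Gu and Rey (2024).

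Several of our tools are known. The telescoping sum is the multilevel Monte Carlo method (cf. Giles (2015)), and halving is familiar from Even-Dar, Mannor and Mansour (2006). Prediction of matrix entries from neighboring rows or columns is used in collaborative filtering (cf. Lee et al. (2016)). The packing argument in Lemma 1 is due to Dudley (1978). For set systems which are given in full, the exponents $1-1/v$ and $2u/(u+1)$ occur in Chazelle and Welzl (1989) and Matoušek, Welzl and Wernisch (1993). Here every entry of the set system has to be paid for.

We put $M_\beta=-\infty$ for $\beta\le0$, $M_\beta=\infty$ for $\beta\ge1$, and $1/\infty=0$. The letter $c$ denotes positive constants which may change from line to line. For $n\ge2$ let $L=\lceil\log_2n\rceil+1$, and set
$$\Psi(K,n)=n^{-1/2}+\frac Kn+\min\left\{\Big(\frac{K^{1-1/v}}{n}\Big)^{1/2},\ \Big(\frac Kn\Big)^{(1+1/u)/2}\right\}.$$

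Section 2 describes the estimate and Section 3 states the upper and lower bounds. Section 4 applies them to semialgebraic models, and Section 5 contains the proofs of the theorems.

## 2 Definition of the estimate

First let $\mathcal P$ have $K$ elements. We define bounds $\underline M,\overline M$ and an accuracy $\hat\epsilon$. If $n<8L^3K$, set $\underline M=-\infty$, $\overline M=\infty$ and $\hat\epsilon=1$. Otherwise let $b$ be the largest power of two not exceeding $n/(4L^3)$, and put
$$J=\lceil\log_2K\rceil,\qquad N_j=b/2^j\quad(0\le j\le J),\qquad D=N_J,\qquad\zeta=3\ln n,\qquad g=\zeta/D.$$
Since $b>K$, the $N_j$ are positive integers. All draws below are independent, and ties are broken in favor of the smallest index.

**One round.** Fix a threshold $t$ and a nonempty set $S\subseteq\mathcal P$, and write $A=A_t$. Draw copies $X'_1,\dots,X'_D$ of $X$ and evaluate $m$ at each of them for all $p\in S$. Draw $P_1,\dots,P_{2^J}$ uniformly from $S$. For $0\le j<J$ define two predictions of $A(p,x)$:

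1. $A_j^{(1)}(p,x)=A(p',x)$, where $p'\in\{P_1,\dots,P_{2^j}\}$ minimizes $\sum_{i\le D}|A(p,X_i')-A(p',X_i')|$.
2. $A_j^{(2)}(p,x)=A(p,x')$, where $x'\in\{X_1',\dots,X_D'\}$ minimizes $\sum_{i\le2^j}|A(P_i,x)-A(P_i,x')|$.

For $s=1,2$ set $A_{-1}^{(s)}=0$ and $A_J^{(s)}=A$. For a new input $x$, the values $A_j^{(s)}(p,x)$ and $A_{j-1}^{(s)}(p,x)$ for all $p\in S$ and both $s$ can be computed from at most $2^j$ evaluations.

Draw copies $X_{j,i}$ of $X$ $(0\le j\le J,\ 1\le i\le N_j)$. For each of the two types $s$ compute
$$\Delta_{j,i}(p)=A_j^{(s)}(p,X_{j,i})-A_{j-1}^{(s)}(p,X_{j,i}),$$
$$\hat G_p=\sum_{j=0}^J\frac1{N_j}\sum_{i=1}^{N_j}\Delta_{j,i}(p),\qquad\hat\sigma_p^2=\sum_{j=0}^J\frac1{N_j^2}\sum_{i=1}^{N_j}|\Delta_{j,i}(p)|.$$
For each $p$ keep the type with the smaller $\hat\sigma_p$, and put $w_p=3\sqrt\zeta\,\hat\sigma_p+2g$.

**One threshold.** Start with $S=\mathcal P$ and perform a round. Record $(\hat G_p,w_p)$ for the $\lceil|S|/2\rceil$ parameters with the smallest $\hat\sigma_p$, and remove these parameters from $S$. Repeat until $S$ is empty. From the recorded values form
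$$\Phi^\pm(t)=\min_{p\in\mathcal P}(\hat G_p\pm w_p).$$

**Choice of the thresholds.** At the very beginning, evaluate $m$ for all $p\in\mathcal P$ at $D$ further copies of $X$. Let $t_1<\dots<t_H$ be the distinct values observed, and let $t_0=-\infty$ and $t_{H+1}=\infty$.

For a test statistic $T$, call $t_i$ *low* if $T(t_i)<\alpha$ and *high* otherwise. By convention $t_0$ is low and $t_{H+1}$ is high. Bisection on the index finds a low $t_i$ followed by a high $t_{i+1}$, whether or not $T$ is monotone. We say that it returns $t_{i+1}$.

Let $\overline M$ be the value returned for $T=\Phi^-$. Let $\underline M$ be the value returned by a second bisection with $T=\Phi^++g$, except that $\underline M=-\infty$ if $g\ge\alpha$. Finally put
$$\hat\epsilon=2w+g,$$
where $w$ is the largest of all recorded $w_p$.

A round costs at most $(J+2)b\le(L+1)b$ evaluations. Each threshold needs at most $L$ rounds, and each bisection at most $L$ thresholds. The total cost is thus at most $b+2L^2(L+1)b\le4L^3b\le n$.

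**The cube.** Now let $\mathcal P=[0,1]^l$ and $n\ge16$. For $i=0,\dots,L-1$ apply the procedure, with budget $n'=\lfloor n/L\rfloor$, to the centers of the $2^{il}$ dyadic cubes of side length $2^{-i}$. If $\underline M^{(i)}$ denotes the resulting lower bound, our estimate is
$$\hat M_n=\max_{0\le i<L}\underline M^{(i)},\tag{2}$$
where an infinite value is replaced by zero.

## 3 Main results

We begin with a finite parameter set. No assumption on the distribution of the outcome is needed in this case.

**Theorem 1** *Let $\alpha\in(0,1)$, $|\mathcal P|=K$ and $n\ge2$, and define $\underline M$, $\overline M$ and $\hat\epsilon$ as in Section 2.*

*a) For every measurable $m$ and every distribution of $X$, with probability at least $1-1/n$,*
$$M_{\alpha-\hat\epsilon}\le\underline M\le M_\alpha\le\overline M\le M_{\alpha+\hat\epsilon}.\tag{3}$$

*b) If (I$_u$) and (P$_v$) hold for some $u,v\in[1,\infty]$, then, with an absolute constant $c$,*
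$$\mathbf E\hat\epsilon\le c\sqrt B\,L^6\,\Psi(K,n).$$

Only the logarithmic factor in this order of magnitude can be improved.

**Theorem 2** *Let $\alpha\in(0,1)$ and $u,v\in[1,\infty)$, and let $X$ be uniform on $[0,1]$. There are constants $B=B(u,v)$ and $c=c(\alpha)>0$ with the following property. For $|\mathcal P|=K\le n$ and every estimate $\tilde M$ using at most $n$ evaluations, some $m$ satisfying (I$_u$) and (P$_v$) has*
$$\mathbf P\{\tilde M\notin[M_{\alpha-\epsilon},M_{\alpha+\epsilon}]\}\ge\frac14\qquad\text{for}\quad\epsilon=\frac{c\,\Psi(K,n)}{\sqrt{\ln(40K)}}.$$

**Remark 1.** Solving $\Psi(K,n)\approx\epsilon$ for $n$ gives (1). Without any structure, $u=v=\infty$, Theorem 1 gives the usual order $\sqrt{K/n}$. At the other extreme, $\Psi(K,n)\le3n^{-1/2}$ as soon as $n\ge K^{u+1}$. Up to logarithmic factors, the maximum of $K$ quantiles is then as easy to estimate as a single one.

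For $\mathcal P=[0,1]^l$ we use two further assumptions, with constants $c_1,\delta,r,C>0$.

**(A1)** For every $p$, the function $G_p$ is differentiable on $[q_{p,\alpha}-\delta,q_{p,\alpha}+\delta]$ with derivative at least $c_1$.

**(A2)** There is a $p^*$ with $q_{p^*,\alpha}=M_\alpha$ and $M_\alpha-q_{p,\alpha}\le C\|p-p^*\|_\infty^r$ for all $p$.

For $r\le1$, (A2) follows from the condition of Enss et al. (2014),
$$|q_{p,\alpha}-q_{p',\alpha}|\le C\|p-p'\|_\infty^r\qquad(p,p'\in\mathcal P).\tag{4}$$
At a smooth interior maximum it holds with $r=2$. Put $a=l/r$ and
$$\kappa=\max\left\{2,\ 1+a,\ \min\Big\{2+a-\frac av,\ a+\frac2{1+1/u}\Big\}\right\},\qquad\epsilon_n=n^{-1/\kappa}.$$
By the choice of $\kappa$, each of the three terms of $\Psi(\epsilon_n^{-a},n)$ is at most $\epsilon_n$, and one of them equals $\epsilon_n$. Moreover, $\Psi$ increases in $K$ and decreases in $n$, with exponents of modulus at most one. Hence, for $\lambda\ge1$,
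$$\epsilon_n\le\Psi(\epsilon_n^{-a},n)\le3\epsilon_n,\qquad\max\{\Psi(\lambda K,n),\Psi(K,n/\lambda)\}\le\lambda\Psi(K,n).\tag{5}$$

**Corollary 1** *Let $\mathcal P=[0,1]^l$, and assume (A1), (A2), (I$_u$) and (P$_v$) with $u,v\in[1,\infty]$. Then the estimate (2) satisfies*
$$|\hat M_n-M_\alpha|=O_{\mathbf P}\big(\log^7(n)\cdot n^{-1/\kappa}\big),$$
*uniformly over all $m$ and $X$ which satisfy the assumptions with the same constants.*

**Proof.** With probability at least $1-L/n'$, (3) holds on all $L$ grids. On this event $\underline M^{(i)}\le M_\alpha$ for all $i$.

Take the smallest $i$ with $2^{-i}\le\epsilon_n^{1/r}$. Since $r\kappa>1$, we have $i\le L-1$. This grid has at most $2^l\epsilon_n^{-a}$ points, so by Theorem 1 and (5) its accuracy satisfies $\mathbf E\hat\epsilon\le cL^7\epsilon_n$. By (A2) it contains a point $p$ with $q_{p,\alpha}\ge M_\alpha-C\epsilon_n$. If $\hat\epsilon<c_1\delta$, then (3) and (A1) give
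$$\underline M^{(i)}\ge q_{p,\alpha-\hat\epsilon}\ge M_\alpha-C\epsilon_n-\hat\epsilon/c_1.$$
The assertion follows from Markov's inequality. □

The exponent $1/\kappa$ is optimal. From now on let $\tau=\min\{\alpha,1-\alpha\}/4$.

**Theorem 3** *Let $\mathcal P=[0,1]^l$, let $X$ be uniform on $[0,1]$, and let $r,C>0$, $c_1\le1$ and $\delta\le\tau$. For some $c>0$, all sufficiently large $n$ and every estimate $\tilde M$ using at most $n$ evaluations, the following holds.*

*a) Let $u,v\in[1,\infty)$ and $B=B(u,v)$. Some $m$ satisfying (A1), (A2), (I$_u$) and (P$_v$) has*
$$\mathbf P\big\{|\tilde M-M_\alpha|\ge c\,n^{-1/\kappa}/\sqrt{\ln n}\big\}\ge1/4.$$

*b) Let $r\le1$. Some $m$ satisfying (A1), (4), and (I$_1$), (P$_1$) with $B=2$ has*
$$\mathbf P\big\{|\tilde M-M_\alpha|\ge c\,n^{-r/(r+l)}\big\}\ge1/4.$$

**Remark 2.** For $u=v=\infty$ we have $1/\kappa=r/(2r+l)$. So under the assumptions of Enss et al. (2014) the estimate (2) attains their rate up to logarithmic factors, without knowing $r$. If $u$ or $v$ is finite, it is faster by a power of $n$.

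**Remark 3.** Under the stronger condition (4), part b) shows that the exponent is optimal if $v\le l/r$ or $u=1$. For the remaining exponents we prove optimality only under (A2). The powers of the logarithm have not been optimized, and we make no claim about moderate sample sizes.

## 4 Application to semialgebraic models

Say that $m$ has *complexity $s$ in the parameter* if, for every $x$ and $t$, the set $\{p\in\mathcal P:m(p,x)\le t\}$ is described by a Boolean combination of at most $s$ polynomial inequalities in $p$ of degree at most $s$. The polynomials may depend on $x$ and $t$ in any way.

**Corollary 2** *Let $\mathcal P=[0,1]^l$. Assume (A1) and (4) with $r\le1$, and let $m$ have complexity $s$ in the parameter. Then*
$$|\hat M_n-M_\alpha|=O_{\mathbf P}\big(\log^7(n)\cdot n^{-r/(r+l)}\big),$$
*with constants which do not depend on $d$. If $s\ge2l$, $c_1\le1$ and $\delta\le\tau$, no estimate has a rate faster than $n^{-r/(r+l)}$ uniformly over these models.*

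**Proof.** For an absolute constant $c$, any $k$ polynomials of degree at most $s$ in $l$ variables have at most $(csk)^l$ sign patterns (cf. Theorem 6.2.1 in Matoušek (2002)). Therefore (P$_l$) holds with $B=(cs^2)^l$. For $v=l$ and $u=\infty$ we get $\kappa=1+l/r$, and Corollary 1 applies.

For the models in the proof of Theorem 3 b), each set $\{p:m(p,x)\le t\}$ is empty, all of $\mathcal P$, or the complement of a cube. So these models have complexity $2l$. □

By the Tarski–Seidenberg theorem, the corollary covers every model whose outcome is computed from $p$ and $x$ by a bounded number of arithmetic operations, square roots and comparisons. Linear static models of a truss are of this kind, and so are maxima of stresses over several members. The code of the model does not have to be available.

If the quantiles are Lipschitz continuous and (A1) holds, the rate for one parameter improves from $n^{-1/3}$ to $n^{-1/2}$. For three parameters, as in the truss of Enss et al. (2014), it improves from $n^{-1/5}$ to $n^{-1/4}$. Both statements are up to logarithmic factors.

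## 5 Proofs

### 5.1 Auxiliary results

The first two lemmas concern the upper bound and the last two the lower bounds. Lemma 1 treats both types of prediction at once.

**Lemma 1** *Let $A:\mathcal Y\times\mathcal Z\to\{0,1\}$ be measurable and let $B,\omega\ge1$. Assume that for all $k$ and $z_1,\dots,z_k$ the vector $(A(y,z_j))_{j\le k}$ takes at most $Bk^\omega$ values as $y$ varies. Let $Y_0,\dots,Y_h$ and $Z_0,\dots,Z_k$ be two independent i.i.d. samples, and let $\hat\imath\in\{1,\dots,h\}$ minimize*
$$\hat\rho_i=\frac1k\sum_{j=1}^k|A(Y_0,Z_j)-A(Y_i,Z_j)|.$$
*Then, with $\ell=1+\ln(h+1)$,*
$$\mathbf P\{A(Y_{\hat\imath},Z_0)\ne A(Y_0,Z_0)\}\le4B\ell^2\big(h^{-1/\omega}+k^{-1}\big).$$

**Proof.** Let $\rho(y,y')=\mathbf P\{A(y,Z_0)\ne A(y',Z_0)\}$ and $\rho_i=\rho(Y_0,Y_i)$. The probability to be bounded equals $\mathbf E\rho_{\hat\imath}$. Given the $Y_i$, the variable $k\hat\rho_i$ is binomial, so
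$$\mathbf Ee^{-k\hat\rho_i}=\big(1-(1-e^{-1})\rho_i\big)^k\le e^{-k\rho_i/2}.$$
Jensen's inequality gives $\mathbf E\max_i(\rho_i/2-\hat\rho_i)\le\ln(h)/k$. Since $\mathbf E\min_i\hat\rho_i\le\mathbf E\min_i\rho_i$, we obtain
$$\mathbf E\rho_{\hat\imath}\le2\,\mathbf E\min_{1\le i\le h}\rho_i+2\ln(h)/k.\tag{6}$$

For each of $Y_0,\dots,Y_h$ consider the $\rho$-distance to the nearest of the other $h$ points, and order these distances as $r_1\ge\dots\ge r_{h+1}$. Let $i\ge2$ and $r_i>0$. The points which belong to $r_1,\dots,r_i$ have pairwise distances at least $r_i$. Take $k'=\lceil2\ln(i)/r_i\rceil\le2\ell/r_i$ new copies of $Z_0$. The probability that some two of the $i$ points agree on all these copies is at most $\binom i2e^{-k'r_i}<1$. Hence $i\le B(2\ell/r_i)^\omega$, which implies
$$r_i\le2B\ell\,i^{-1/\omega}.$$
This bound is trivial if $i=1$ or $r_i=0$. By exchangeability,
$$\mathbf E\min_{1\le i\le h}\rho_i=\frac1{h+1}\,\mathbf E\sum_{i=1}^{h+1}r_i\le2B\ell\,(h+1)^{-1/\omega}\sum_{i=1}^{h+1}\frac1i\le2B\ell^2h^{-1/\omega}.$$
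Inserting this in (6) completes the proof. □

**Lemma 2** *Consider one round, and fix $p\in S$ and one of the two types. Conditionally on everything drawn before the $X_{j,i}$,*
$$\mathbf P\big\{|\hat G_p-G_p(t)|>3\sqrt\zeta\,\hat\sigma_p+2g\big\}\le2Ln^{-3}.$$

**Proof.** The $\Delta_{j,i}(p)$ are conditionally independent with values in $\{-1,0,1\}$, and by telescoping $\mathbf E\hat G_p=G_p(t)$. Let $\Lambda=\{1/2,1,2,\dots,D/2\}$, which has at most $L$ elements.

For $\lambda\in\Lambda$ the variable $y=\pm\lambda\Delta_{j,i}(p)/N_j$ satisfies $|y|\le1/2$. In this range $e^{y-y^2}\le1+y$, an inequality used in a similar way by Cesa-Bianchi, Mansour and Stoltz (2007). Thus $\mathbf Ee^{y-y^2}\le e^{\mathbf Ey}$. Multiplying over $j$ and $i$ yields
$$\mathbf E\exp\big(\pm\lambda(\hat G_p-G_p(t))-\lambda^2\hat\sigma_p^2\big)\le1.$$
Consequently, outside an event of probability $2Le^{-\zeta}=2Ln^{-3}$,
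$$|\hat G_p-G_p(t)|\le\lambda\hat\sigma_p^2+\zeta/\lambda\qquad\text{for all }\lambda\in\Lambda.$$
Since $\hat\sigma_p^2\le\sum_j1/N_j\le2$ and $\zeta\ge1$, there is a largest $\lambda\in\Lambda$ with $\lambda\hat\sigma_p\le\sqrt\zeta$. Either this $\lambda$ equals $D/2$, or $2\lambda\hat\sigma_p>\sqrt\zeta$. In both cases the right-hand side is at most $3\sqrt\zeta\,\hat\sigma_p+2\zeta/D$. □

Next we show that a sparse random matrix satisfies both shatter conditions.

**Lemma 3** *Let $1<u,v<\infty$, $0<\rho\le1/2$, $k\le\rho^{-v}$ and $N\le\rho^{-u}$. Let $W$ be a $k\times N$ matrix with independent Bernoulli$(\rho)$ entries. There is a $B'=B'(u,v)$ such that, with probability at least $49/50$, the following holds for all $s\ge1$. Every submatrix consisting of $s$ rows has at most $B's^u$ distinct columns, and every submatrix consisting of $s$ columns has at most $B's^v$ distinct rows.*

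**Proof.** By symmetry it suffices to prove the first property with probability $99/100$. It is trivial for $s\ge1/\rho$, because then $N\le s^u$.

Fix $s<1/\rho$ rows, and put $j=\lfloor u\rfloor$ and $\theta=j+1-u>0$. The submatrix has at most $(s+1)^j\le2^us^u$ distinct columns with at most $j$ ones. The number $Z$ of its columns with more than $j$ ones is binomial, with
$$\mathbf EZ\le N(s\rho)^{j+1}\le s^u(s\rho)^\theta.$$
Let $\lambda=\max\{e^2,\ v/\theta,\ 5+v/(u-1)\}$. Chernoff's bound gives
$$\mathbf P\{Z\ge\lambda s^u\}\le\Big(\frac{e\,\mathbf EZ}{\lambda s^u}\Big)^{\lambda s^u}\le\exp\Big(-\lambda s^u-\lambda\theta s^u\ln\frac1{s\rho}\Big).$$
The number of choices of the $s$ rows is at most
$$\rho^{-vs}=\exp\Big(vs\ln s+vs\ln\frac1{s\rho}\Big).$$
Since $s\ln s\le s^u/(u-1)$, the product of these two bounds is at most $e^{-5s}$. Finally $\sum_{s\ge1}e^{-5s}<1/100$. So the first property holds with the constant $2^u+\lambda$. □

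**Lemma 4** *Let $X$ be uniform on $[0,1]$, let $u,v\in[1,\infty)$ and $k\le n$, and let $\pi$ be a measurable map from $\mathcal P$ onto $\{1,\dots,k\}$. Put $N=\lceil10^5(n/k)\ln(40k)\rceil$, and assume one of the following:*

*(i) $\rho=0$;*

*(ii) $k=1$ and $\rho=1/2$;*

*(iii) $u,v>1$ and $\rho=\min\{1/2,\,k^{-1/v},\,N^{-1/u}\}$.*

*Set $\gamma=\frac1{32}\max\{\sqrt{k\rho/n},\,k/n\}$. For every estimate $\tilde M$ using at most $n$ evaluations there is an $m$ with the following properties. It satisfies (I$_u$) and (P$_v$) with a constant $B(u,v)$, and (A1) with $c_1=1$ and $\delta=\tau$. There are numbers $\mu_1,\dots,\mu_k$, differing by at most $\gamma$, such that*
$$q_{p,\beta}=\beta+\mu_{\pi(p)}\qquad(|\beta-\alpha|\le\tau).\tag{7}$$
*Finally, $\mathbf P\{|\tilde M-M_\alpha|\ge\tau\gamma/4\}\ge1/4$.*

**Proof.** Split $[0,\tau)$ into $N$ intervals of equal length. For a binary $k\times N$ matrix $W$ define
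$$m_W(p,x)=\begin{cases}2&\text{if $x$ lies in the $j$-th interval and }W_{\pi(p),j}=1,\\ x&\text{otherwise.}\end{cases}$$
If $\bar W_i$ is the mean of row $i$, then $G_p(y)=y-\tau\bar W_{\pi(p)}$ on $[\tau,1]$. This gives (A1), and (7) with $\mu_i=\tau\bar W_i$.

Under $\mathbf P_0$ let the entries of $W$ be independent Bernoulli$(\rho)$ variables. Under $\mathbf P_i$ let the entries of row $i$ have mean $\rho+\gamma$ instead. From the definition of $\gamma$,
$$\frac{k}{2048\,n}\le\frac{\gamma^2}{\rho+\gamma}\le\frac{k}{32\,n}.\tag{8}$$
By Bernstein's inequality and (8), a row mean deviates from its expectation by more than $\gamma/4$ with probability at most
$$2\exp\Big(-\frac{N\gamma^2}{35(\rho+\gamma)}\Big)\le\frac1{20k}.$$

Under $\mathbf P_0$ the conclusion of Lemma 3 holds with probability at least $49/50$. In cases (i) and (ii) it is trivial, with $B'=2$. Replacing one row of $W$ at most doubles the number of distinct columns of a submatrix, and it adds at most one distinct row. For fixed $t$, a vector in (I$_u$) is either constant or the complement of a column of a submatrix of $W$. A vector in (P$_v$) is determined by a row of a submatrix. So under each of $\mathbf P_0,\dots,\mathbf P_k$, with probability at least $9/10$, both of the following hold:

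- $m_W$ satisfies (I$_u$) and (P$_v$) with $B=2B'+2$;
- all row means are within $\gamma/4$ of their expectations.

Call such a $W$ *good* for the measure in question. For a good $W$ the $\mu_i$ differ by at most $3\tau\gamma/2\le\gamma$. With $y=\alpha+\tau(\rho+\gamma/2)$, a matrix which is good for $\mathbf P_0$ has $M_\alpha\le y-\tau\gamma/4$, and one which is good for $\mathbf P_i$ has $M_\alpha\ge y+\tau\gamma/4$.

An evaluation reveals at most one entry of $W$. Hence there is a row $i$ of which the estimate sees at most $n/k$ entries in expectation under $\mathbf P_0$. The Kullback–Leibler divergence of Bernoulli$(\rho)$ with respect to Bernoulli$(\rho+\gamma)$ is at most
$$\frac{\gamma^2}{(\rho+\gamma)(1-\rho-\gamma)}\le\frac k{8n},$$
by (8) and $1-\rho-\gamma\ge1/4$. By the chain rule, the divergence between the laws of all observations under $\mathbf P_0$ and $\mathbf P_i$ is at most $1/8$. Pinsker's inequality now gives
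$$\mathbf P_i\{\tilde M>y\}-\mathbf P_0\{\tilde M>y\}\le1/4.$$
Let $\eta$ be the maximum of $\mathbf P\{|\tilde M-M_\alpha|\ge\tau\gamma/4\}$ over the models $m_W$ with $W$ good for $\mathbf P_0$ or $\mathbf P_i$. The left-hand side above is at least $1-2(\eta+1/10)$. Therefore $\eta\ge1/4$. □

### 5.2 Proof of Theorem 1

If $n<8L^3K$, then (3) is trivial and $\hat\epsilon=1\le8L^3K/n$. So let $n\ge8L^3K$. Then
$$\frac1b\le\frac{8L^3}n,\qquad\frac1D\le\frac{16L^3K}n.\tag{9}$$

*Proof of a).* Put $\Phi(t)=\min_pG_p(t)$ and $\Phi(-\infty)=0$. For $\beta\in(0,1)$ we have $M_\beta\le t$ if and only if $\Phi(t)\ge\beta$.

There are at most $2L^2$ rounds. We apply Lemma 2 to all rounds, parameters and types. With probability at least $1-8KL^3n^{-3}\ge1-n^{-2}$, all recorded values satisfy $|\hat G_p-G_p(t)|\le w_p$. At every tested threshold we then have
$$\Phi(t)-2w\le\Phi^-(t)\le\Phi(t)\le\Phi^+(t)\le\Phi(t)+2w.\tag{10}$$

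For fixed $p$, represent the $D$ initial outcomes as $G_p^{-1}(U_i)$ with independent uniform $U_i$, as in Enss et al. (2014). The preimage of $(t_i,t_{i+1})$ under $G_p^{-1}$ is an interval which contains none of these uniform variables. Its length is $\mathbf P\{t_i<m(p,X)<t_{i+1}\}$, computed with the $t_i$ held fixed. Each of the $D+1$ uniform spacings exceeds $g$ with probability at most $e^{-gD}=n^{-3}$. Taking a union over $p$, we see that with probability at least $1-n^{-2}$,
$$\Phi(y)\le\Phi(t_i)+g\qquad(0\le i\le H,\ y<t_{i+1}).\tag{11}$$
Thus (10) and (11) hold together with probability at least $1-1/n$. We show that they imply (3).

Let $\overline M=t_{i+1}$. Either $\overline M=\infty$, or $\Phi(\overline M)\ge\Phi^-(\overline M)\ge\alpha$. In both cases $M_\alpha\le\overline M$. Since $t_i$ is low, $\Phi(t_i)<\alpha+2w$. By (11), $\Phi(y)<\alpha+\hat\epsilon$ for all $y<\overline M$. Hence $\overline M\le M_{\alpha+\hat\epsilon}$.

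If $g\ge\alpha$, then $\underline M=M_{\alpha-\hat\epsilon}=-\infty$. Otherwise let $\underline M=t_{i+1}$. Since $t_i$ is low, $\Phi(t_i)+g<\alpha$, and this is also true for $i=0$. By (11), $\Phi(y)<\alpha$ for all $y<\underline M$, so $\underline M\le M_\alpha$. In particular $\underline M$ is finite and was tested to be high. Now (10) gives $\Phi(\underline M)\ge\alpha-g-2w$, which yields $M_{\alpha-\hat\epsilon}\le\underline M$.

*Proof of b).* Consider one round and condition on the past, which determines $S$ and $t$. Let $P$ be uniform on $S$, let $P$ and $X$ be independent of each other and of all draws, and put
$$e_j^{(s)}=\mathbf P\{A_j^{(s)}(P,X)\ne A(P,X)\}.$$
Let $V^{(s)}$ be the average over $p\in S$ of the values $\hat\sigma_p^2$ of type $s$. Since $e_J^{(s)}=0$ and $e_{-1}^{(s)}\le1$,
$$\mathbf EV^{(s)}\le\sum_{j=0}^J\frac{e_j^{(s)}+e_{j-1}^{(s)}}{N_j}\le\frac1b\Big(1+3\sum_{j=0}^{J-1}2^je_j^{(s)}\Big).\tag{12}$$

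We apply Lemma 1 twice. For the first type the $Y_i$ are parameters, with $h=2^j$, $k=D$ and $\omega=v$. For the second type the $Y_i$ are inputs, with $h=D$, $k=2^j$ and $\omega=u$. This gives
$$e_j^{(1)}\le cBL^2\big(2^{-j/v}+D^{-1}\big),\qquad e_j^{(2)}\le cBL^2\big(D^{-1/u}+2^{-j}\big).$$
For an infinite exponent the corresponding bound is trivial. Since $2^j<K$ for $j<J$, we obtain from (9) and (12)
$$\mathbf EV^{(1)}\le cBL^9\Big(\frac{K^{1-1/v}}n+\frac{K^2}{n^2}\Big),\qquad\mathbf EV^{(2)}\le cBL^9\Big(\Big(\frac Kn\Big)^{1+1/u}+\frac1n\Big).$$
Consequently
$$\mathbf E\min\{V^{(1)},V^{(2)}\}\le cBL^9\,\Psi(K,n)^2.$$

At least half of the parameters in $S$ have a value $\hat\sigma_p^2$ which is no smaller than the largest value recorded in this round. So every value recorded in the round is at most $2\min\{V^{(1)},V^{(2)}\}$. Let $\sigma^2$ be the largest value recorded in any round. Summing over the at most $2L^2$ rounds gives $\mathbf E\sigma^2\le cBL^{11}\Psi(K,n)^2$. By Jensen's inequality and (9),
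$$\mathbf E\hat\epsilon=6\sqrt\zeta\,\mathbf E\sigma+5g\le c\sqrt B\,L^6\,\Psi(K,n)+cL^4K/n.$$
Since $K/n\le\Psi(K,n)$, the theorem is proved. □

### 5.3 Proof of Theorem 2

We use Lemma 4 in two ways. First take $k=1$ and $\rho=1/2$. Then $cn^{-1/2}\le\gamma\le n^{-1/2}$.

Next take $k=K$, with case (iii) if $u,v>1$ and with case (i) otherwise. In both cases $\gamma\ge K/(32n)$. In case (iii),
$$\frac{c}{\ln(40K)}\min\{K^{-1/v},(K/n)^{1/u}\}\le\rho\le\min\{K^{-1/v},(K/n)^{1/u}\}.$$
If $u=1$ or $v=1$, the third term of $\Psi(K,n)$ is at most the sum of the first two.

So in all cases the larger of the two values of $\gamma$ satisfies
$$\frac{c\,\Psi(K,n)}{\sqrt{\ln(40K)}}\le\gamma\le\Psi(K,n).\tag{13}$$
Take the corresponding $m$ from Lemma 4. By (7), $M_{\alpha\pm\epsilon}=M_\alpha\pm\epsilon$ for every $\epsilon\le\tau\gamma/5$. The assertion follows. □

### 5.4 Proof of Theorem 3

*Proof of a).* Partition $\mathcal P$ into $K=R^l$ cubes of side length $1/R$, where
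$$R=\Big\lfloor\tfrac12\big(\min\{C,1\}/(3\epsilon_n)\big)^{1/r}\Big\rfloor.$$
For large $n$ we have $c\epsilon_n^{-a}\le K\le\epsilon_n^{-a}\le n$. Hence (5) gives $c\epsilon_n\le\Psi(K,n)\le3\epsilon_n$.

Apply Lemma 4 as in the proof of Theorem 2. If $k=K$, let $\pi(p)$ be the number of the cube containing $p$. By (13), the resulting $m$ has the required error probability, and $\gamma\le3\epsilon_n\le C(2R)^{-r}$.

It remains to check (A2). Let $p^*$ be the center of a cube on which $q_{p,\alpha}$ is maximal. On that cube the quantile is constant. Every $p$ outside it satisfies $\|p-p^*\|_\infty\ge1/(2R)$, so by (7)
$$M_\alpha-q_{p,\alpha}\le\gamma\le C\|p-p^*\|_\infty^r.$$

*Proof of b).* Let $R=\lceil c'n^{1/(r+l)}\rceil$ and $\gamma=C(2R)^{-r}$. Choose $c'$ so large that $R^l\lfloor\tau/\gamma\rfloor\ge10n$ for all large $n$. Partition $\mathcal P$ into cubes $Q$ of side length $1/R$ with centers $p_Q$, and put
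$$\phi_Q(p)=\max\{0,\ 1-2R\|p-p_Q\|_\infty\}.$$
Let $m_0(p,x)=x$. For $1\le j\le\tau/\gamma$ let
$$m_{Q,j}(p,x)=\begin{cases}2&\text{if }(j-1)\gamma\le x<(j-1+\phi_Q(p))\gamma,\\ x&\text{otherwise.}\end{cases}$$

For $m_{Q,j}$ we have $G_p(y)=y-\gamma\phi_Q(p)$ on $[\tau,1]$. Thus (A1) holds and $q_{p,\alpha}=\alpha+\gamma\phi_Q(p)$. Condition (4) follows from
$$|\phi_Q(p)-\phi_Q(p')|\le\min\{1,2R\|p-p'\|_\infty\}\le(2R\|p-p'\|_\infty)^r.$$
For fixed $t$ and $x$, the value $A_t(p,x)$ is a nonincreasing function of $\phi_Q(p)$. Therefore the vectors in (I$_1$) are totally ordered, and so are those in (P$_1$). There are at most $k+1\le2k$ of each. The model $m_0$ has all these properties as well.

The sets $\{m_{Q,j}\ne m_0\}$ are pairwise disjoint, and there are at least $10n$ of them. Hence one of them is visited with probability at most $1/10$ when the estimate is applied to $m_0$. Using the same randomization, the estimate returns the same value for $m_0$ and for this $m_{Q,j}$ with probability at least $9/10$. The two maximal quantiles are $\alpha$ and $\alpha+\gamma$. So for one of the two models the error is at least $\gamma/2\ge cn^{-r/(r+l)}$ with probability at least $9/20$. □
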